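# The Price of Finite Batteries in Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larger batteries let a system run more cheaply. We determine how the saving depends on the capacity. Our model is a finite turn-based stochastic game with $d$ batteries of capacity $N$, which can be drained, partly recharged, or completely reloaded. The controller must never overdraw a battery, must satisfy a Streett condition almost surely, and minimizes the expected mean cost. Provided that these requirements can be met for some $N$, we prove that the optimal cost tends to a rational limit as $N$ grows. The excess over this limit is either $\Theta(N^{-k})$ for an integer $1\le k\le 2d$, or at most exponentially small in $N$. Every such $k$ occurs. The limit, the exponent, and whether a finite capacity attains the limit are computable in polynomial space, and comparing the limit with a threshold is coNP-complete. Polynomial time suffices for Markov decision processes with a fixed number of batteries that are recharged only by complete reloads.

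## 1 Introduction

A battery-powered device has to interrupt its cheapest mode of operation in order to recharge. With a larger battery these interruptions become rarer. A designer therefore wants to know which running cost can be approached, and how much capacity is needed to get close to it.

Brázdil, Klaška, Kučera, and Novotný [6] studied these questions for *consumption systems*. These are finite graphs with one battery and a set of reload states, where the cost of a transition is the energy it consumes. Besides solving the problem for a given capacity $N$, they computed the limit of the optimal mean cost, decided whether a finite capacity attains it, and bounded the excess by $O(1/N)$. They asked whether their results extend to Markov decision processes (MDPs).

We answer the part of this question that concerns growing capacity, in a much larger model. It has random outcomes, an adversarial environment, several batteries, partial recharging, and costs unrelated to consumption. No connectivity or drift assumptions are made.

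With randomness, even the limit is not the obvious one. Suppose a free move gains a unit of energy with probability $2/3$ and loses one otherwise, and the only alternative is to idle at cost $1$. With unlimited storage and a large initial charge, the expected mean cost is close to $0$. With any finite capacity it is $1$, because repeating the free move eventually empties the battery, after which the move is never safe again.

**The main results** are the following.

- **(A)** For every game with $d$ batteries in which some capacity suffices, the excess of the optimal cost over its limit is either $\Theta(N^{-k})$ with $k\in\{1,\dots,2d\}$, or at most $2^{-\Omega(N)}$. All these exponents occur. Rates such as $N^{-1/2}$, $(\log N)/N$, or $2^{-\sqrt N}$ are impossible. Thus the capacity needed to come within $\varepsilon$ of the limit is $\Theta(\varepsilon^{-1/k})$ or $O(\log(1/\varepsilon))$.
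- **(B)** The limit, the exponent, and attainability by a finite capacity are computable in polynomial space. Polynomial time suffices for MDPs with non-negative consumption and fixed $d$, which include the direct stochastic counterpart of [6]. In general, the threshold problem for the limit is coNP-complete.

The hardest part is to build a controller that achieves the exact rate and is safe on *every* run. Our controller records deviations in a hierarchy of accounts, each of which is settled about $N$ times less often than the previous one. A separate mechanism repairs any deviation of size $O(N)$ in expected time $O(N)$. It works even when no strategy can force a battery to gain charge.

**Previous and related work.** For MDPs with one battery and reloads, almost-sure Büchi synthesis takes polynomial time [3]. Bounded storage with almost-sure parity objectives appears in [20], and qualitative games with several resources in [4, 9]. Expected mean payoff with one *unbounded* energy counter is treated in [7], where several counters are left for future work. The example above shows that its limit values differ from ours. Clemente and Raskin [11] combine expected and worst-case mean payoffs with strict thresholds. Their winning end components are analogous to our sustainable sets. None of these works classifies the loss caused by finite capacity. Rates are known for particular energy-harvesting models, see e.g. [22].

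The closest techniques come from the termination analysis of vector addition systems with states (VASS). Removing transitions in layers by linear programming goes back to Kosaraju and Sullivan [19], and yields integer degrees of termination time in [5, 23]. Ajdarów [1] proved that a strongly connected VASS MDP either has termination complexity between $n^{k-\varepsilon}$ and $n^{k+\varepsilon}$ with high probability, or can run for $2^{n^{1/2-\varepsilon}}$ steps; see also [2]. Two ideas that we use appear in [1]: separating mean effects from fluctuations, and testing fluctuations against a linear space of effects that can be compensated. Those results concern the time until a counter becomes negative. Here this must never happen, storage is finite, and a long-run cost is determined up to a constant factor. Our treatment of the adversary adapts the induction on choices used in [9, 15, 18].

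## 2 Preliminaries

**Definition 1.** A *battery game* $\mathcal G$ with $d\ge1$ batteries has a finite set $S$ of states, each owned by the *controller* or the *environment*, and a finite set $A$ of actions. Every action $a$ has

- a source $\mathit{src}(a)\in S$ and a rational distribution $p_a$ over successor states;
- a *cost* $c(a)\in\mathbb Z$ and a *consumption* $w(a)\in\mathbb Z^d$, where negative entries mean recharging;
- a set of batteries that it *reloads*, with $w_i(a)=0$ if $a$ reloads $i$.

Every state is the source of some action. The game also has a *Streett condition*, which is a list of pairs $(P_l,Q_l)$ of subsets of $A$. A set of actions is *accepting* if it meets $Q_l$ whenever it meets $P_l$.

The owner of the current state chooses an action, and the next state is drawn from its distribution. Strategies may use memory and randomization. A *positional* strategy fixes one action per state. The *mean cost* $\mathit{MC}$ of a run is the upper limit of the average costs of its prefixes. A run is accepting if the set of actions it plays infinitely often is accepting. Note that a union of accepting sets is accepting.

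A game is an *MDP* if the environment owns no state, and *deterministic* if every action has one successor. Numbers are encoded in binary. Constants hidden in asymptotic notation depend only on the game.

A sequence of actions is *$N$-bounded* if, for every $i$, every block of consecutive actions that does not reload $i$ consumes at most $N$ from battery $i$. Equivalently, batteries of capacity $N$ that start full, and lose any charge exceeding $N$, are never overdrawn. We often use the following consequence of the definition.

> An interleaving of sequences that are $N_1$-bounded, …, $N_m$-bounded is $(N_1+\dots+N_m)$-bounded.

**Definition 2.** A controller strategy is *$N$-admissible* from $s$ if, against every environment strategy, almost all runs from $s$ are $N$-bounded and accepting. We put
$$\mathit{Val}^N(s)=\inf_{\sigma\ N\text{-admissible}}\ \sup_\tau\ \mathbb E_s^{\sigma,\tau}[\mathit{MC}],\qquad \mathit{Val}(s)=\lim_{N\to\infty}\mathit{Val}^N(s),$$
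where $\inf\emptyset=\infty$. If $\mathit{Val}(s)<\infty$, we put $\mathit{gap}^N(s)=\mathit{Val}^N(s)-\mathit{Val}(s)$. The limit is *attained* if $\mathit{Val}^N(s)=\mathit{Val}(s)$ for some $N$.

The values are non-increasing in $N$. An overdraft is witnessed by a finite prefix, so an admissible strategy avoids it surely. A consumption system of [6] becomes a deterministic MDP with $d=1$ when each transition is split into a consuming action and a possibly reloading action of the same cost.

The *unfolding* $\mathcal M_N$ of an MDP $\mathcal M$ has *configurations* $(s,z)$, where $z\in\{0,\dots,N\}^d$ is the missing charge. An action $a$ with source $s$ is available if all entries of $z+w(a)$ are at most $N$. It changes $z$ to $\max(0,z+w(a))$ and sets the reloaded coordinates to $0$. Every path of $\mathcal M_N$ is $N$-bounded, and every $N$-bounded path of $\mathcal M$ can be followed from $z=0$.

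An *end component* is a non-empty set $X$ of actions whose successors all lie in the set $S(X)$ of their sources, and whose graph is strongly connected. It is a *recurrent class* if it has one action per state. A *flow* on a set $X$ is a non-negative vector $f$ supported in $X$ such that
$$\sum_{\mathit{src}(a)=s}f(a)=\sum_a f(a)p_a(s)\qquad\text{for all } s .$$
Functions of actions extend linearly, so $w(f)=\sum_a f(a)w(a)$.

We use the following standard facts. For the first three, which concern finite MDPs, see [13, 21].

- **(F1)** Under every strategy, almost surely the actions played infinitely often form an end component, and $\mathit{MC}$ is at least the least mean cost of a recurrent class inside it.
- **(F2)** Every flow is a non-negative combination of stationary flows of recurrent classes. Its support is a union of end components with disjoint state sets, called its *components*.
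- **(F3)** Suppose that one may stop at certain states for given payments, and that some strategy stops almost surely. Among such strategies, the least expected payment is achieved by a positional one and is computable by linear programming.
- **(F4)** (Hoffman [16]) Fix the matrix of a system of linear inequalities. There is a constant $H$ such that, for every feasible right-hand side, a point violating each constraint by at most $\delta$ is within distance $H\delta$ of a solution.
- **(F5)** (Cook et al. [12]) Fix an integer matrix. For every right-hand side admitting an integer solution, each real solution is within constant distance of an integer one.

We also use that hitting times in a fixed finite irreducible Markov chain have exponential tails, and Chernoff bounds for sums of independent variables with such tails.

## 3 The Results

The first theorem describes the possible rates.

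**Theorem 3.** *Let $s$ be a state of a battery game with $d$ batteries, and let $\mathit{Val}(s)<\infty$. Then $\mathit{Val}(s)$ is rational, and exactly one of the following holds:*

1. *$\mathit{gap}^N(s)=\Theta(N^{-k})$ for an integer $k$ with $1\le k\le 2d$;*
2. *$\mathit{gap}^N(s)\le 2^{-\Omega(N)}$.*

*If the game is deterministic, or if all consumption is non-negative, then $k\le d$ in the first case. Every exponent in these ranges occurs in an MDP of the respective kind.*

We call $k$ the *exponent* of $s$. In the second case the exponent is $\infty$. The second theorem makes the classification effective.

**Theorem 4.** *Given a battery game and a state $s$, one can compute $\mathit{Val}(s)$, decide whether it is attained, and, if it is finite, compute the exponent of $s$. This can be done*

1. *in polynomial space in general;*
2. *in polynomial time with an NP oracle for MDPs;*
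3. *in polynomial time for deterministic MDPs, and for MDPs with non-negative consumption and fixed $d$.*

*When $d$ is part of the input, deciding whether $\mathit{Val}(s)\le q$ for a given rational $q$ is coNP-complete, both for games and for MDPs.*

The examples realizing all exponents, and the proofs of Lemmas 5 and 13, are in the Technical Appendix.

### 3.1 A Proof of Theorem 3

The proof has four steps.

1. We eliminate the environment, at the price of a constant factor in the capacity.
2. We identify the sets of actions that an MDP can keep using forever with finite batteries.
3. We determine the limit and the rate within each such set.
4. We combine these sets through a stopping problem.

For a positional environment strategy $\tau$, let $\mathcal G_\tau$ be the MDP obtained by fixing $\tau$.

**Lemma 5.** *With $\kappa=3^{|A|}$ and $\tau$ ranging over positional strategies, all $N$ and $s$ satisfy*
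$$\mathit{Val}^{\kappa N}_{\mathcal G}(s)\le\max_\tau \mathit{Val}^N_{\mathcal G_\tau}(s)\le \mathit{Val}^N_{\mathcal G}(s).$$

Hence $\mathit{Val}_{\mathcal G}(s)=\max_\tau\mathit{Val}_{\mathcal G_\tau}(s)$. For large $N$, only those $\tau$ that maximize the limit matter in Lemma 5. Once Theorem 3 is known for MDPs, it follows for $\mathcal G$, whose exponent is the least exponent of these maximizers. Likewise, the limit is attained in $\mathcal G$ iff it is attained for every maximizer. From now on we fix an MDP $\mathcal M$.

For step (2), call $E\subseteq A$ *sustainable* if it is the set of actions occurring in an end component of some $\mathcal M_{N_0}$. A *token* for $E$ is a marker that moves in this end component by choosing its actions uniformly at random. A token can be placed at any state of $E$. By *following* the token we mean playing its actions in $\mathcal M$ and moving it according to their outcomes. The resulting run is $N_0$-bounded and almost surely plays every action of $E$ infinitely often.

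**Lemma 6.** *The union of two sustainable sets with a common state is sustainable.*

*Proof.* Place a token for each set at the common state. Follow them in turn, switching whenever that state is revisited. The run is an interleaving of two bounded sequences, and almost surely it plays exactly the actions of the union infinitely often. Apply (F1) to a sufficiently large unfolding. ∎

Let $\mathcal E$ be the family of maximal accepting sustainable sets. By Lemma 6, its members have disjoint state sets. For sustainable $E$, let $\lambda_N(E)$ be the least mean cost of a recurrent class of $\mathcal M_N$ that uses only actions of $E$. It is finite for large $N$. Step (3) is the following lemma, proved in Section 3.2.

**Lemma 7.** *Given a sustainable set $E$, one can compute in polynomial time a rational $\lambda(E)$ and $k(E)\in\{1,\dots,2d,\infty\}$ with the following properties.*

1. *We have $\lambda_N(E)\ge\lambda(E)$. If $k(E)<\infty$, then $\lambda_N(E)\ge\lambda(E)+\Omega(N^{-k(E)})$.*
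2. *For all large $N$, from every state of $E$ there is a strategy whose runs are $O(N)$-bounded. Almost surely they play exactly the actions of $E$ infinitely often and have mean cost at most $\lambda(E)+O(N^{-k(E)})$. For $k(E)=\infty$, the last term is $2^{-\Omega(N)}$.*

*If $\mathcal M$ is deterministic or has non-negative consumption, then $k(E)\le d$ or $k(E)=\infty$.*

For step (4), let $W$ be the set of states with finite limit value. A *plan* is a strategy that stays in $W$ and almost surely stops at a state of some $E\in\mathcal E$. A plan may ignore the batteries.

**Lemma 8.** *For all large $N$ and all $s\in W$, there is a plan from $s$ whose paths are $N$-bounded and whose expected payment, when stopping in $E$ costs $\lambda_N(E)$, is at most $\mathit{Val}^N(s)$.*

*Proof.* Restrict $\mathcal M_N$ to the configurations from which some strategy almost surely produces an infinite accepting run. Their states lie in $W$, and an $N$-admissible strategy never leaves them. By (F1), from each of them a state of a member of $\mathcal E$ can be reached almost surely.

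Let $\sigma$ be $N$-admissible from $s$. By (F1), almost every run eventually stays in some $E_\infty\in\mathcal E$ and satisfies $\mathit{MC}\ge\lambda_N(E_\infty)$. Follow $\sigma$ for $T$ steps. Then stop if the state belongs to a member of $\mathcal E$, and otherwise go to such a state and stop there. As $T\to\infty$, the expected payment tends to $\mathbb E[\lambda_N(E_\infty)]\le\mathbb E[\mathit{MC}]$. So the infimum of the payments is at most $\mathit{Val}^N(s)$, and it is achieved by (F3). ∎

Let $V(s)$ be the least expected payment of a plan when stopping in $E$ costs $\lambda(E)$. It is rational by (F3). The *order* of a positional plan is the least $k(E)$ among the sets in which it stops with positive probability. Let $k$ be the largest order of a positional plan achieving $V(s)$.

For an upper bound, follow such a plan of order $k$ for at most $N$ steps. If it stops in $E$, continue with the strategy of Lemma 7(2). Otherwise, which happens with probability $2^{-\Omega(N)}$, continue with a strategy that is admissible for a fixed capacity. The combined strategy is $O(N)$-admissible. By monotonicity in $N$,
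$$\mathit{Val}^N(s)\le V(s)+O(N^{-k}),$$
with $2^{-\Omega(N)}$ as the last term if $k=\infty$.

For a lower bound, Lemma 8 and (F3) show that $\mathit{Val}^N(s)$ is at least the expected $\lambda_N$-payment of one of the finitely many positional plans of $\mathcal M$. Hence $\mathit{Val}^N(s)\ge V(s)$. Now let $k<\infty$. A positional plan that does not achieve $V(s)$ exceeds it by a constant. One that does achieve it has order at most $k$, so its $\lambda_N$-payment exceeds $V(s)$ by $\Omega(N^{-k})$, by Lemma 7(1).

Thus $\mathit{Val}(s)=V(s)$ and the exponent is $k$. Together with Appendix A, this proves Theorem 3.

### 3.2 A Proof of Lemma 7

Fix a sustainable set $E$, and let $I$ be the set of batteries that no action of $E$ reloads. For a set $X$ of actions, let $R(X)\subseteq\mathbb R^d$ be spanned by the unit vectors $e_i$ of the batteries reloaded in $X$.

To record charge lost at a full battery, we add at every state of $E$ and for every $i$ a *spill*: a self-loop with consumption $e_i$ and cost $0$ that takes no time. The actions of $E$ are called *proper*. Put $\ell(a)=1$ for proper actions and $\ell(a)=0$ for spills. Let $X_0$ consist of $E$ and all spills, and define
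$$K_0=\{f\text{ a flow on }X_0 : w(f)\in R(E)\},\qquad \lambda=\lambda(E)=\min\{c(f): f\in K_0,\ \ell(f)=1\}.$$
This linear program is bounded, and the proof of Lemma 9 exhibits a feasible point.

Since $c-\lambda\ell$ is non-negative on $K_0$, Farkas' lemma gives $y\perp R(E)$ and $\psi:S(E)\to\mathbb Q$ such that
$$r(a):=c(a)-\lambda\ell(a)+y\cdot w(a)+\sum_t p_a(t)\psi(t)-\psi(\mathit{src}(a))\ \ge\ 0\qquad(a\in X_0).\tag{1}$$
For $f\in K_0$ we have $r(f)=c(f)-\lambda\ell(f)$. A spill of battery $i$ has $r=y_i$, so $y\ge0$.

**Layers.** We define polyhedral cones $K_1,K_2,\dots$ of flows. The *layer* $X_j$ is the union of the supports of the flows in $K_j$, so it is itself the support of one such flow. First, let
$$K_1=\{f\in K_0: c(f)=\lambda\ell(f)\}.$$
Then $X_1$ contains a proper action, and $r$ vanishes on $X_1$.

Suppose that $X_{j-1}\supseteq X_j$ are defined, where $j\ge1$. For a component $D$ of $X_{j-1}$, put
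$$L_{j-1}(D)=R(D)+\operatorname{span}\{w(f): f\text{ a flow on }X_j\cap D\}.$$
The set $X_j\cap D$ is the support of a flow. Hence every real solution of the flow equations supported in it is a difference of two flows. The map $f\mapsto w(f)$, taken modulo $L_{j-1}(D)$, therefore vanishes on the kernel of these equations and factors through them. This yields $h:S(D)\to\mathbb Q^d$ with
$$w(a)+\sum_t p_a(t)h(t)-h(\mathit{src}(a))\in L_{j-1}(D)\qquad(a\in X_j\cap D).\tag{2}$$
Fix such an $h$. Call $a\in X_j\cap D$ *$j$-noisy* if $w(a)+h(t)-h(\mathit{src}(a))\notin L_{j-1}(D)$ for some successor $t$ of $a$.

The cone $K_{j+1}$ consists of the flows $f$ on $X_j$ such that

- $w(f|_C)\in R(C)$ for every component $C$ of $X_j$, and
- $f$ vanishes on all $j$-noisy actions.

Put $k(E)=\infty$ if $X_{2d+1}$ contains a proper action. Otherwise let $k(E)$ be the largest $j$ for which $X_j$ contains one. Each layer after $X_1$ is obtained from the two preceding ones by linear algebra and linear programming over the input data. So $\lambda(E)$ and $k(E)$ are computable in polynomial time.

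**Lemma 9.** *We have $\lambda_N(E)\ge\lambda$. If $X_{k+1}$ contains no proper action, then $\lambda_N(E)\ge\lambda+\Omega(N^{-k})$.*

*Proof.* Take a recurrent class of $\mathcal M_N$ with actions in $E$. Refine its Markov chain by letting $z$ become negative and then raising the negative coordinates to $0$ by spills. All entries of $z$ are $O(N)$ in absolute value. Scale the stationary measure so that proper actions have total mass $1$, and let $f(a)$ be the mass of $a$.

Under a stationary measure, the expected change of any function of the configuration is zero. Indicators of states show that $f$ is a flow. The functions $z_i$ with $i\in I$ show that $f\in K_0$. The mean cost of the class is $c(f)$, and so $\Delta=c(f)-\lambda\ge0$.

Let $m_j$ be the mass of $f$ outside $X_j$. Then $m_0=0$. By (F4), $f$ is within $O(\Delta)$ of $K_1$, so $m_1=O(\Delta)$. We claim that
$$m_{j+1}=O(Nm_j+N^2m_{j-1})\qquad(j\ge1).\tag{3}$$
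By (F4), it suffices to show that $f$ violates the constraints defining $K_{j+1}$ by at most this amount. The requirement that the support lie in $X_j$ is violated by at most $m_j$.

Let $C$ be a component of $X_j$, and let $i$ be a battery not reloaded in $C$. Consider the function equal to $z_i$ on $S(C)$ and to $0$ elsewhere. An action $a\in C$ changes it by $w_i(a)$. Other actions of $X_j$ do not change it, and the remaining actions change it by $O(N)$. Hence $|w_i(f|_C)|=O(Nm_j)$.

Next let $D$ be a component of $X_{j-1}$. Consider the function equal to the squared Euclidean distance of $z+h(s)$ from $L_{j-1}(D)$ when $s\in S(D)$, and to $0$ elsewhere. Reloads in $D$ do not affect it, since $R(D)\subseteq L_{j-1}(D)$. It changes as follows.

- For $a\in X_j\cap D$, the linear term of the change has mean zero by (2). So the expected change is non-negative, and it is at least a positive constant if $a$ is $j$-noisy.
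- Actions of $D\setminus X_j$ change it by $O(N)$.
- Actions of $X_{j-1}\setminus D$ do not change it.
- Actions outside $X_{j-1}$ change it by $O(N^2)$.

Thus the $j$-noisy actions have mass $O(Nm_j+N^2m_{j-1})$, which proves (3).

By induction, $m_{k+1}=O(N^k\Delta)$. If $X_{k+1}$ contains no proper action, then $m_{k+1}\ge1$. ∎

This proves part 1 of Lemma 7. For part 2, we first show that it suffices to behave well for a finite time.

A *session* is a strategy that starts in a state $s_0\in S(E)$, uses only actions of $E$, and stops within a bounded number of steps. Its *surcharge* is the expected sum of $c(a)-\lambda$ over the actions played.

**Lemma 10.** *Let $B\ge1$. Suppose that a session has $B$-bounded paths, surcharge at most $B$, and expected length $T>0$. Then from every state of $E$ there is a strategy whose runs are $O(B)$-bounded, almost surely play exactly the actions of $E$ infinitely often, and almost surely have mean cost at most $\lambda+O(B/T)$.*

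*Proof.* Fix an end component of $\mathcal M_{N_0}$ witnessing that $E$ is sustainable. We keep $|S(E)|+1$ permanent tokens in it: one *resting* token at each state of $E$, and one *active* token, initially at $s_0$. After reaching $s_0$ with a separate token, the strategy repeats the following round.

1. Play the session, and return to $s_0$ by following a fresh token. The resulting closed walk $\pi$ is $O(B)$-bounded.

2. Choose $O(B)$ simple cycles of $E$, with repetitions allowed, whose total consumption is at least that of $\pi$ in every coordinate of $I$. To see that they exist, consider the system
$$n_\gamma\ge0,\qquad\sum_\gamma n_\gamma w_i(\gamma)\ge w_i(\pi)\quad(i\in I).$$
Decomposing $\pi$ into simple cycles gives an integer solution, and the zero vector violates the system by $O(B)$. By (F4) and (F5), there is an integer solution of norm $O(B)$.

3. Process each chosen cycle $s_1a_1s_2\dots s_ma_ms_1$ as follows. Let $q_l$ be a configuration at which the end component contains $a_l$. For $l=1,\dots,m$, follow the active token until it reaches $q_l$, and exchange its role with that of the token resting at $s_l$. Then, *without playing anything*, move the resting token at each $q_l$ along $a_l$ to the next state of the cycle. We call these moves *fictitious*. Afterwards there is again one resting token at every state.

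4. Follow the active token until every action of $E$ has been played and the state is $s_0$.

The moves of a permanent token, real and fictitious together, form a path of $\mathcal M_{N_0}$. A round has $O(B)$ fictitious moves. Its real actions are therefore an interleaving of $\pi$ with $O(B)$ sequences that are $N_0$-bounded, so every round is $O(B)$-bounded. This settles the batteries outside $I$, since they are reloaded in every round.

Now let $i\in I$, and consider any interval of the run. Its consumption from battery $i$ equals
$$(\text{walks }\pi)\ -\ (\text{fictitious moves})\ +\ (\text{all moves of permanent tokens}),$$
where each term denotes the consumption within the interval. The last term is at most $(|S(E)|+1)N_0$. By step 2, a complete round contributes at most $0$ to the first two terms together. The at most two incomplete rounds contribute $O(B)$. Hence the run is $O(B)$-bounded.

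The sessions are independent and identically distributed. The rest of a round consists of $O(B)$ hitting times in a fixed irreducible chain. By the strong law of large numbers, almost surely the first $n$ rounds have length at least $(T-o(1))n$, and for large $n$ their sum of $c(a)-\lambda$ is at most $O(B)\,n$. The $n$-th round almost surely has length $o(n)$. The bound on the mean cost follows. ∎

We describe sessions with spills included. Omitting them changes neither cost nor length, and can only lower consumption.

**Services.** Let $k\ge1$ be such that $X_k$ contains a proper action. Choose components $C_j$ of $X_j$ with $X_0=C_0\supseteq\dots\supseteq C_k$, where $C_k$ contains a proper action, and choose $s_0\in S(C_k)$. Write $L_j=L_j(C_j)$ for $0\le j\le k$, and $L_{-1}=L_{-2}=\mathbb R^d$. These spaces decrease with $j$. For $0\le j\le k$ we have:

- **(P1)** Every vector of $L_j$ equals $w(f)$ modulo $R(C_j)$ for some flow $f$ on $X_{j+1}\cap C_j$.
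- **(P2)** Every closed walk in $X_{j+1}\cap C_j$ has consumption in $L_{j-1}$.

For (P1), the definition of $K_{j+1}$ gives a flow with support $X_{j+1}\cap C_j$ and consumption in $R(C_j)$. Adding a large multiple of it makes any linear combination of flows on this set non-negative. Property (P2) is trivial for $j=0$. For $j\ge1$, no action of the walk is $j$-noisy, and the terms $h$ cancel along the walk.

A *$j$-service* with input $b\in L_j$ is a random closed walk from $s_0$ in $C_j$. It has two parts.

- The *tour* plays uniformly random actions of $C_j$ until all of them have been played and the state is $s_0$. Let $\mu_j$ be its expected consumption and $\mu_j+\theta$ its actual consumption.
- The *batch* compensates $b$ in expectation. By (P1) and (F4), there is a flow $f$ on $X_{j+1}\cap C_j$ of norm $O(\|b\|)$ with $b+w(f)\in R(C_j)$. A *loop* is one excursion from a fixed state of a recurrent class back to that state. By (F2), $f$ is a non-negative combination of the expected action counts of loops in $X_{j+1}\cap C_j$. Round each coefficient randomly to an adjacent integer, preserving its mean. Execute each loop that many times when the tour first visits its initial state. Let $w(f)+\beta$ be the total consumption of these loops.

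By these definitions,
$$b+(\text{consumption of the service})=\underbrace{b+w(f)}_{\in R(C_j)}+\underbrace{\mu_j+\beta}_{\in L_{j-1}}+\underbrace{\theta}_{\in L_{j-2}}.\tag{4}$$
The last two memberships are trivial for $j=0$. For $j\ge1$, the expected action counts of the tour form a flow on $C_j\subseteq X_j\cap C_{j-1}$, so $\mu_j\in L_{j-1}$. Property (P2) for $j$ and $j-1$ then gives the claims about $\beta$ and $\theta$.

Both $\beta$ and $\theta$ have mean zero, and $\mathbb E\|\theta\|^2=O(1)$. If $\|b\|=O(N)$, the batch has $O(N)$ loops. In that case $\mathbb E\|\beta\|^2=O(N)$, and the service takes $O(N)$ steps except with probability $2^{-\Omega(N)}$.

**Lemma 11.** *If $k\ge1$ and $X_k$ contains a proper action, there is a session with $O(N)$-bounded paths, surcharge $O(N)$, and expected length $\Omega(N^{k+1})$.*

*Proof.* The session maintains *accounts* $b_j\in L_j$ for $-1\le j\le k$, initially zero. It stops when $\|b_{-1}\|>N$ or when $N^{k+1}$ services of level $k$ have been performed. Until then it repeats the following.

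> Take the least $j\in\{0,\dots,k-1\}$ with $\|b_j\|>N$, or $j=k$ if there is none. Perform a $j$-service with input $b_j$. Set $b_j$ to $0$, add $\mu_j+\beta$ to $b_{j-1}$, and add $\theta$ to $b_{j-2}$.

Here $b_{-2}$ means $b_{-1}$. By (4), the accounts stay in their spaces, and $b_k$ is always zero.

The session is also *cut off* if a $j$-service has not finished within $\kappa_jN$ steps. We choose the constants $\kappa_j$ for $j=k,k-1,\dots,0$ in this order. The account $b_j$ receives additions only from services of higher levels, and only when $\|b_j\|\le N$. Hence $\|b_j\|=O(N)$, with a constant determined by the higher levels. We take $\kappa_j$ so large that a $j$-service is cut off with probability $2^{-\Omega(N)}$. The same reasoning gives $\|b_{-1}\|=O(N)$.

Consider the binary number whose $j$-th digit, for $0\le j<k$, tells whether $\|b_j\|>N$. It decreases with every service of level below $k$. So the session has $O(N^{k+1})$ services, and the probability of any cut-off is $2^{-\Omega(N)}$.

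*Boundedness.* Consider a block that does not reload battery $i$. If it contains a complete $j$-service, then $C_j$ does not reload $i$, because the tour plays all of $C_j$. So the term in $R(C_j)$ in (4) has $i$-th coordinate zero. The consumption of the complete services from battery $i$ thus equals the change in the $i$-th coordinate of $\sum_jb_j$. This is $O(N)$ in absolute value, and so is the consumption of the at most two incomplete services.

*Length.* For this estimate, imagine that a service which is cut off is completed before the session stops. Let $n_j$ be the expected number of $j$-services. Put $n_{k+1}=0$, and let $n_{-1}$ be the probability of ending with $\|b_{-1}\|>N$.

Fix $-1\le j<k$, and consider the terms added to $b_j$ since its last reset. Let $\alpha$ be the sum of the norms of the terms $\mu_{j+1}$, let $\xi$ be the sum of the terms $\beta$ and $\theta$, and put
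$$\Psi=\alpha/N+\|\xi\|^2/N^2 .$$
If $\|b_j\|>N$, then $\Psi\ge1/4$. A $j$-service resets $\Psi$ to $0$. Since $\beta$ and $\theta$ have mean zero, a $(j+1)$-service raises $\Psi$ by $O(1/N)$ in expectation, and a $(j+2)$-service by $O(1/N^2)$. Other services leave it unchanged. Therefore
$$n_j=O(n_{j+1}/N+n_{j+2}/N^2),\qquad\text{and by induction}\qquad n_j=O(N^{j-k}n_k).$$
The session ends for one of three reasons. Adding their probabilities, and using Markov's inequality for the number of $k$-services, we get
$$1\le n_k/N^{k+1}+n_{-1}+2^{-\Omega(N)}=O(n_k/N^{k+1})+2^{-\Omega(N)}.$$
So $n_k=\Omega(N^{k+1})$. Every complete service contains a proper action, which gives the bound on the length.

*Surcharge.* Actions outside $X_1$ occur only in tours of level $0$. Since $n_k\le N^{k+1}$, we have $n_0=O(N)$, and so the expected sum of $r(a)$ is $O(N)$. The vector $y$ is supported in $I$. By the boundedness argument, the sum of $y\cdot w(a)$ is therefore $O(N)$ in absolute value. The terms $\psi$ in (1) telescope in expectation. Summing (1) over the session shows that the surcharge is $O(N)$. ∎

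**Lemma 12.** *Suppose that, for some $1\le j\le k$, every closed walk in $C_j$ has consumption in $L_j$. Then there is a session with $O(N)$-bounded paths, surcharge $O(N)$, and expected length $2^{\Omega(N)}$.*

*Proof.* Now $\mu_j$, $\beta$, and $\theta$ all lie in $L_j$. Keep a single account $b$, initially zero. Repeatedly perform a $j$-service with input $b$ and replace $b$ by $\mu_j+\beta+\theta$. Stop when $\|b\|>N$, when a service exceeds $\kappa' N$ steps for a sufficiently large constant $\kappa'$, or after $2^N$ services.

By Chernoff bounds, each service triggers one of the first two conditions with probability $2^{-\Omega(N)}$. This gives the expected length. Boundedness and surcharge follow as in Lemma 11, where now all actions lie in $X_1$. ∎

We can now finish the proof of Lemma 7. For finite $k(E)$, part 2 follows from Lemmas 10 and 11 with $k=k(E)$.

If $k(E)=\infty$, take $k=2d+1$. Among the $d+2$ spaces $L_{-1}\supseteq L_1\supseteq L_3\supseteq\dots\supseteq L_{2d+1}$, two consecutive ones coincide, say $L_{j-2}=L_j$. By (P2), closed walks in $C_j$ have consumption in $L_{j-2}$. So Lemmas 12 and 10 apply.

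Finally, in the two special cases (P2) holds with $L_j$ in place of $L_{j-1}$.

- If $\mathcal M$ is deterministic, the action counts of a closed walk form a flow.
- If consumption is non-negative, consider the flow with support $X_{j+1}\cap C_j$ and consumption in $R(C_j)$. No cancellation is possible, so each of its actions has consumption in $R(C_j)$.

Suppose that $X_{d+1}$ contains a proper action, and take $k=d+1$. Two consecutive spaces among $L_0\supseteq\dots\supseteq L_{d+1}$ coincide, so Lemma 12 applies. By Lemma 10 and (F1), $\lambda_N(E)\le\lambda+2^{-\Omega(N)}$. Lemma 9 then forces $k(E)=\infty$. This completes the proof of Lemma 7.

### 3.3 A Proof of Theorem 4

Call a strategy *bounded* if its runs are $N$-bounded for some common $N$. Besides linear programming, our algorithms need one subroutine.

The *Büchi test* takes an MDP, a state $s$, and a set $F$ of actions. It asks whether some bounded strategy from $s$ almost surely plays $F$ infinitely often. When we restrict an MDP to some of its actions, states left without actions count as losing. The test also decides almost-sure reachability by a bounded strategy: replace the actions of each target by a loop in $F$ that consumes nothing.

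**Lemma 13.** *The Büchi test is in coNP. It is in P for deterministic MDPs, and for MDPs with non-negative consumption and fixed $d$.*

**Lemma 14.** *For an MDP, the family $\mathcal E$, the set $W$, the limit values, and the exponents are computable in polynomial time using Büchi tests.*

*Proof.* Start with $Z=A$, and apply the following rules as long as they change $Z$.

- Delete $a$ if the Büchi test for $\mathit{src}(a)$ and $\{a\}$ fails in the MDP restricted to $Z$.
- If a maximal end component inside $Z$ misses some $Q_l$, delete its actions in $P_l$.

Neither rule deletes an action of an accepting sustainable set. At the end, (F1) shows that every action of $Z$ lies in a sustainable subset of $Z$. By Lemma 6 the maximal end components of $Z$ are sustainable, and by the second rule they are accepting. Hence they form $\mathcal E$.

By Lemma 8 and the existence of tokens, $s\in W$ iff a bounded strategy almost surely reaches a state of a member of $\mathcal E$. This is a Büchi test. Lemma 7 and (F3) now give $V(s)=\mathit{Val}(s)$. The exponent is the largest $k\in\{1,\dots,2d,\infty\}$ for which $V(s)$ is unchanged when plans may stop only in sets with $k(E)\ge k$. ∎

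**Lemma 15.** *For an MDP, whether $\mathit{Val}(s)$ is attained is decidable in polynomial time using Büchi tests.*

*Proof.* We may assume $s\in W$. Call $E\in\mathcal E$ *exact* if $\lambda_N(E)=\lambda(E)$ for some $N$.

To test exactness, take $r$ and $y$ from (1). Keep only the actions of $E$ with $r(a)=0$. For each $i$ with $y_i>0$, add a *mirror* battery with consumption $-w_i$ and no reloads. We claim that $E$ is exact iff the resulting MDP has a sustainable set, which Büchi tests decide.

Indeed, for a recurrent class of mean cost $\lambda(E)$, the flow $f$ in the proof of Lemma 9 has $r(f)=0$. So the class uses only retained actions and never spills a battery with $y_i>0$. Its mirror batteries are then bounded as well. Conversely, let $f$ be the action frequencies of a token for a sustainable set of the new MDP. Then $r(f)=0$, and $w_i(f)=0$ whenever $y_i>0$. By (1), $c(f)=\lambda(E)$, so $E$ is exact by (F1).

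If consumption is non-negative, a battery with $y_i>0$ is never reloaded in $E$ and hence is not consumed in $E$. In this case the mirrors can be omitted.

Call an action *conserving* if its source and successors lie in $W$ and $V(\mathit{src}(a))=\sum_tp_a(t)V(t)$. Let $U$ be the set of states $t$ that belong to an exact $E$ with $V(t)=\lambda(E)$. We claim that the limit is attained iff a bounded strategy using only conserving actions almost surely reaches $U$. This is one more Büchi test.

Suppose that $\mathit{Val}^N(s)=V(s)$ for a large $N$, and take the plan of Lemma 8. Along a plan, $V$ is a bounded submartingale. At a stopping state $t\in S(E)$ we have $V(t)\le\lambda(E)\le\lambda_N(E)$. Since the expected payment is at most $V(s)$, all these inequalities are almost surely equalities. So the plan uses only conserving actions and stops in $U$.

Conversely, reach $U$ as described, arriving in a set $E$. Then $\mathbb E[\lambda(E)]=V(s)$. Follow a token for $E$ to a state of a recurrent class of mean cost $\lambda(E)$. For $n=1,2,\dots$, play $n$ excursions from this state in the class, followed by one excursion of the token. The run is bounded. Almost surely it is accepting and has mean cost $\lambda(E)$. ∎

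All tests above preserve the two special classes of Lemma 13, so items 2 and 3 of Theorem 4 follow. Item 1 follows by enumerating the positional environment strategies, as explained after Lemma 5.

A certificate for $\mathit{Val}(s)>q$ consists of three parts:

- a positional environment strategy $\tau$;
- a sequence of deletions in $\mathcal G_\tau$ as in Lemma 14, with certificates for the failed Büchi tests;
- a set of states, each with a certificate that no bounded strategy almost surely reaches from it a maximal end component of the remaining set $Z$.

The verifier solves the linear program for $\lambda(E')$ for every such component $E'$, discarding infeasible ones. It then solves the stopping problem outside the listed states, and accepts if this problem is infeasible or its value exceeds $q$. No state of $W$ can be listed, and every $E\in\mathcal E$ lies in some $E'$ with $\lambda(E')\le\lambda(E)$. So the computed value is at most $\mathit{Val}_{\mathcal G_\tau}(s)$, with equality for an exhaustive certificate. This proves membership in coNP.

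For hardness, deciding whether some initial credit wins a multi-dimensional energy game is coNP-hard, and finite memory suffices to win such games [9]. Take the negated weights as consumption, replace the opponent's choices by uniformly random ones, and use zero costs and no Streett pairs. A bounded strategy wins the energy game. Conversely, a finite-memory winning strategy allows no reachable cycle with positive consumption in any battery, and so it is bounded. Hence some credit wins iff $\mathit{Val}(s)\le0$. This proves Theorem 4.

## 4 Future work

Theorem 3 determines every polynomial rate up to a constant factor. In the remaining case it gives only an upper bound, and the possible orders of $\log(1/\mathit{gap}^N)$ are open. Our results are asymptotic. They do not compute $\mathit{Val}^N$ for a given binary $N$, and their constants depend on the game. Explicit constants would turn the classification into a rule for sizing batteries. We also do not know what rates arise in concurrent games, where the proof of Lemma 5 does not apply.

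## References

1. M. Ajdarów. Efficient analysis of polynomial asymptotic estimates for VASS MDPs. arXiv:2503.05006, 2025.
2. M. Ajdarów. Polynomial VASS MDPs. arXiv:2611.04082, 2026.
3. F. Blahoudek, T. Brázdil, P. Novotný, M. Ornik, P. Thangeda, and U. Topcu. Qualitative controller synthesis for consumption Markov decision processes. CAV 2020.
4. T. Brázdil, K. Chatterjee, A. Kučera, and P. Novotný. Efficient controller synthesis for consumption games with multiple resource types. CAV 2012.
5. T. Brázdil, K. Chatterjee, A. Kučera, P. Novotný, D. Velan, and F. Zuleger. Efficient algorithms for asymptotic bounds on termination time in VASS. LICS 2018.
6. T. Brázdil, D. Klaška, A. Kučera, and P. Novotný. Minimizing running costs in consumption systems. CAV 2014. arXiv:1402.4995.
7. T. Brázdil, A. Kučera, and P. Novotný. Optimizing the expected mean payoff in energy Markov decision processes. ATVA 2016.
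8. K. Chatterjee and L. Doyen. Energy and mean-payoff parity Markov decision processes. MFCS 2011.
9. K. Chatterjee, L. Doyen, T. A. Henzinger, and J.-F. Raskin. Generalized mean-payoff and energy games. FSTTCS 2010.
10. K. Chatterjee, M. Jurdziński, and T. A. Henzinger. Simple stochastic parity games. CSL 2003.
11. L. Clemente and J.-F. Raskin. Multidimensional beyond worst-case and almost-sure problems for mean-payoff objectives. LICS 2015.
12. W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming* 34, 1986.
13. L. de Alfaro. *Formal Verification of Probabilistic Systems.* PhD thesis, Stanford University, 1997.
14. E. A. Emerson and C. S. Jutla. The complexity of tree automata and logics of programs. FOCS 1988.
15. H. Gimbert and E. Kelmendi. Submixing and shift-invariant stochastic games. *International Journal of Game Theory* 52, 2023.
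16. A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49, 1952.
17. O. Kallenberg. *Foundations of Modern Probability.* Second edition, Springer, 2002.
18. E. Kopczyński. Half-positional determinacy of infinite games. ICALP 2006.
19. S. R. Kosaraju and G. F. Sullivan. Detecting cycles in dynamic graphs in polynomial time. STOC 1988.
20. R. Mayr, S. Schewe, P. Totzke, and D. Wojtczak. MDPs with energy-parity objectives. LICS 2017.
21. M. L. Puterman. *Markov Decision Processes.* Wiley, 1994.
22. R. Srivastava and C. E. Koksal. Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage. arXiv:1009.0569.
23. F. Zuleger. The polynomial complexity of vector addition systems with states. FoSSaCS 2020.

# Technical Appendix

## A Examples of All Rates

Let $1\le m\le d$ and $k_1,\dots,k_m\in\{1,2\}$, and put $k=\sum_ik_i$. The MDP has a central state with moves $g_0,\dots,g_m$. Each move takes two steps and returns to the centre, so its effect may depend on a coin toss. All runs are accepting.

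- Both steps of $g_0$ cost $1$, and all other moves are free.
- For $i<m$, the move $g_i$ reloads battery $i+1$.
- For $i\ge1$, the move $g_i$ consumes from battery $i$. It consumes $1$ if $k_i=1$, and $+1$ or $-1$ with equal probability if $k_i=2$.

Let $x_i$ be the frequency of $g_i$ in a recurrent class of the unfolding. The mean cost is $x_0$. The move $g_i$ raises $z_i^{k_i}$ in expectation by an amount between $1/2$ and $1$. The move $g_{i-1}$ resets it to $0$, and the other moves leave it unchanged. By stationarity, $x_i\le2N^{k_i}x_{i-1}$. Since the frequencies sum to $1$, we get $x_0=\Omega(N^{-k})$.

Conversely, play $g_i$ for the largest $i\le m$ such that battery $i$ is not empty, and $g_0$ if there is none. This is safe, and $g_{i-1}$ is played only when $z_i=N$. Stationarity now gives $N^{k_i}x_{i-1}\le x_i$, so $x_0\le N^{-k}$.

Hence the limit is $0$ and the gap is $\Theta(N^{-k})$. Every $k\in\{1,\dots,2d\}$ arises in this way. Taking all $k_i=1$ gives every $k\le d$ in a deterministic MDP with non-negative consumption.

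For the exponential case, let $m=1$, and let $g_1$ either consume one unit or reload the battery, with equal probability. No recurrent class avoids $g_0$, so $\mathit{Val}^N>0$. Playing $g_0$ only on an empty battery costs $O(2^{-N})$. Thus an infinite exponent does not imply that the limit is attained.

## B A Proof of Lemma 5

The second inequality is immediate. For the first, let $v$ be an environment state with at least two actions. Split these actions into two non-empty sets, obtaining games $\mathcal G_1$ and $\mathcal G_2$. Put $v_i=\mathit{Val}^N_{\mathcal G_i}(v)$, and number the games so that $v_1\ge v_2$. We prove
$$\mathit{Val}^{3N}_{\mathcal G}(s)\le\mathit{Val}^N_{\mathcal G_1}(s).\tag{5}$$
The lemma then follows by induction on the number of environment choices.

We use that the continuation of an $N$-admissible strategy after any possible history is $N$-admissible from the last state of that history.

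**Playing from $v$.** Assume $v_1<\infty$, and let $\varepsilon>0$. Let $\sigma_i$ be $N$-admissible from $v$ in $\mathcal G_i$, with expected mean cost at most $v_i+\varepsilon$ against every environment.

The strategy $\sigma^*$ keeps a history $H_i$ for each $\mathcal G_i$. When the environment chooses at $v$ an action of $\mathcal G_i$, it extends $H_i$ according to $\sigma_i$ until the next visit to $v$. The run interleaves $H_1$ and $H_2$, so it is $2N$-bounded.

Fix an environment strategy. Let $u_i$ be the supremum, over environment strategies in $\mathcal G_i$, of the expected mean cost of $\sigma_i$ after the current $H_i$. This is a bounded supermartingale. It converges almost surely to some $U_i$ with $\mathbb E[U_i]\le v_i+\varepsilon$. Whenever $H_i$ ends in $v$, we have $u_i\ge v_i$. In particular, $U_i\ge v_i$ if the other history becomes infinite.

Almost surely, if $H_i$ becomes infinite, then it is accepting and $\mathit{MC}(H_i)\le U_i$. To see this, use independent sources of randomness for the two copies and for the environment, and fix all of them except that of copy $i$. The environment's choices in copy $i$ are then a partial function of $H_i$. Extend this function to a strategy in $\mathcal G_i$. Against this strategy, $\sigma_i$ is almost surely accepting. By Lévy's martingale convergence theorem [17], the mean cost is almost surely the limit of its conditional expectations given the history, and these are at most $u_i$. Fubini's theorem removes the conditioning.

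The whole run is therefore almost surely accepting. Its mean cost is at most the largest mean cost of an infinite $H_i$. Using $v_1\ge v_2$, we obtain
$$\mathit{MC}\le v_1+(U_1-v_1)+(U_2-v_2),\qquad\text{and hence}\qquad\mathbb E[\mathit{MC}]\le v_1+2\varepsilon .$$

**Playing from $s$.** We may assume that the right side of (5) is finite. Take an $\varepsilon$-optimal $N$-admissible strategy $\sigma_0$ from $s$ in $\mathcal G_1$. If $v_1=\infty$, then $\sigma_0$ never visits $v$, and it works unchanged in $\mathcal G$.

Otherwise, play $\sigma_0$ until the first visit to $v$ and then switch to $\sigma^*$. This strategy is $3N$-admissible. From that visit on, the environment in $\mathcal G_1$ could force the expected mean cost of $\sigma_0$ to be at least $v_1-\delta$, for every $\delta>0$. So the switch raises the guaranteed cost by at most $2\varepsilon$. Letting $\varepsilon\to0$ proves (5). ∎

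## C A Proof of Lemma 13

**Deterministic MDPs.** Call a closed walk *good* if its consumption is non-positive for every battery that it does not reload. A good walk can be repeated forever with finite capacity, and every cycle of an unfolding is good. So the test succeeds iff some reachable good walk contains an action of $F$.

We follow [19]. In each strongly connected component $C$, consider the flows $f$ on $C$ with $w_i(f)\le0$ for all batteries $i$ not reloaded in $C$. Keep only the actions in the supports of such flows, and repeat until nothing changes. This takes polynomial time and never deletes an action of a good walk. At the end, each component carries such a flow with full support. Scaled to integers, the flow is the count vector of a closed walk by Euler's theorem, and this walk is good. So it suffices to check whether a reachable action of $F$ remains.

**General MDPs.** We use the standard replacement of chance by an opponent [10, 8]. After each action $a$, the environment either selects a successor of $a$ through a new action added to $F$, or lets the controller select one through actions outside $F$. The new actions do not affect the batteries. The result is a deterministic battery game in which the controller must play $F$ infinitely often.

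For every $N$, the controller wins this game with capacity $N$ iff it wins almost surely in $\mathcal M_N$. Indeed, an almost-sure winner stays in its winning region and, whenever it may select, moves along a shortest path towards an original action of $F$. Conversely, take a positional winning strategy in the unfolded game. From every configuration that it can reach, it has a path to an original action of $F$, because the environment may always let the controller select. So it wins almost surely in $\mathcal M_N$.

By Lemma 5, the test fails iff it fails in the deterministic MDP obtained by fixing some positional environment strategy. Such a strategy is a certificate that can be checked in polynomial time. Hence the test is in coNP.

**Non-negative consumption.** In the game just constructed, replace each battery by a Streett pair requiring that, if it is consumed infinitely often, it is reloaded infinitely often. Bounded runs satisfy these pairs.

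Conversely, the winner of a Streett game has a finite-memory winning strategy. In its product with the game, no reachable cycle consumes a battery without reloading it, so the strategy is bounded. This observation is due to [4]. The test thus reduces to a Streett game with $d+1$ pairs, which is solvable in polynomial time for fixed $d$ [14]. ∎
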